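\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mfX}{\mathfrak{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the convergence of reaction network implementations of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson, Joshi, and Deshpande gave conditions under which a feed-forward system of ordinary differential equations (ODEs), such as a chemical implementation of a neural network, (i) converges from infinity in finite time and (ii) is exponentially reliable. Their inequality for (ii) is false if it is required from time zero, and it can fail at arbitrarily late times if the vector field is only continuous. We give a short proof of their theorem for continuously differentiable vector fields, which include all mass-action systems, with the inequality holding after a waiting time that is independent of the initial condition. The proof follows the single node with the largest weighted error, and uses their hypothesis on time-dependent forcing only for constant forcing. For their smoothed ReLU network, one computation gives both (i) and (ii), with explicit constants and, in a weighted maximum norm, with no waiting time. For continuous vector fields we prove a uniform exponential bound without the factor given by the initial error.
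\end{abstract}

\section{Introduction}

A chemical reaction network can evaluate a function by receiving the argument as a list of concentrations and returning the value as a steady state. Anderson, Joshi, and Deshpande \cite{AJD} developed a theory of such computations for feed-forward neural networks. Each node is represented by a species whose concentration obeys a scalar ODE driven by the preceding layer. Three questions then arise.
\begin{enumerate}
\item Does the state $x(t)$ tend to a limit $a$ that is independent of $x(0)$ and depends smoothly on the input?
\item Do all solutions reach a bounded region within the same finite time?
\item Does the error decay exponentially, in the sense that
\begin{equation}\label{eq:printed}
|x(t)-a|\le |x(0)-a|\,e^{-\lambda t}
\end{equation}
for some $\lambda>0$ independent of $x(0)$?
\end{enumerate}
The main result of \cite{AJD}, Theorem 4.8, answers these questions affirmatively under three hypotheses on the individual nodes. Its proof is a brief induction, and the analytic work lies in one of the hypotheses: a node must turn every exponentially convergent forcing function into an exponentially convergent output. Proposition 4.9 of \cite{AJD} verifies this for the smoothed ReLU network by means of a Lyapunov function for the forced equation, an a priori bound, and Gr\"onwall's inequality.

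The statement needs a correction. No range of $t$ is attached to \eqref{eq:printed} in \cite{AJD}, and no regularity of the vector field is specified. \emph{If \eqref{eq:printed} is meant for all $t\ge0$, the theorem is false}, even for mass-action systems, in any norm, and with any constant in front. For vector fields that are merely continuous, it is false even after a waiting time. The induction in \cite{AJD} shows that each solution converges exponentially, but with constants that may depend on the solution.

Under the three hypotheses of \cite{AJD}, and for continuously differentiable vector fields, we prove that for each input there are $T,\lambda>0$ such that
\begin{equation}\label{eq:main}
|x(t)-a|\le \min\{1,|x(0)-a|\}\,e^{-\lambda t}\qquad\text{for all } t\ge T\text{ and all } x(0)\in\R^n_{\ge0}.
\end{equation}
This gives both the uniform entrance time and, for $t\ge T$, the inequality \eqref{eq:printed}. The idea is to divide the errors in layer $\ell$ by $\kappa^\ell$, with $\kappa$ large, and to look only at the node where the result is largest. The errors of its inputs are small compared with its own error, so it relaxes almost as if its inputs were constant. Time-dependent forcing therefore drops out of the argument, and the difficult hypothesis reduces to the sign of one derivative. For the smoothed ReLU network the same idea gives a direct proof in a few lines, which does not use the general theorem and needs no a priori bound and no induction.

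The tools are classical. Stability of hierarchical systems was reduced to stability of their blocks by Vidyasagar \cite{V}, and rescaling the blocks of a cascade is standard in contraction theory \cite{RBS}. Lyapunov functions of maximum type appear in small-gain theory \cite{DRW}, for continuous-time neural networks \cite{DPB}, and for Michaelis--Menten networks \cite{S}. Estimates that allow an initial transient are studied in \cite{SMT}. Within chemical computation, speed of convergence is treated in \cite{AJ}, asymptotic rates are bounded through the Jacobian in \cite{FGHC}, and composition is treated through input-to-state stability in \cite{JFFGD}. Step 1 of our main proof is the comparison argument of \cite{AJD}, written out. The contributions of this paper are the corrected statement, the removal of the forced problem, and the explicit estimate for the smoothed ReLU network.

Throughout, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. We write $y(t)\xrightarrow{\exp}\widehat y$ if $|y(t)-\widehat y|\le Ce^{-\mu t}$ for some $C,\mu>0$ and all $t\ge0$. Results of \cite{AJD} are numbered as in the arXiv version.

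Sections \ref{sec:RN} and \ref{sec:NN} fix notation for the two kinds of networks. Section \ref{sec:ODE} contains the main proofs, and Section \ref{sec:impl} applies them to the chemical construction. Section \ref{sec:ex} shows that neither the waiting time nor the differentiability assumption can be dropped. The appendix proves what remains true without differentiability.

\section{Reaction networks}\label{sec:RN}

A \emph{reaction network} on species $X_1,\dots,X_N$ is a finite set of reactions $Y\to\widehat Y$, where $Y,\widehat Y\in\mathbb Z^N_{\ge0}$ count the molecules consumed and produced. Given rate constants $k_{Y\to\widehat Y}>0$, the \emph{mass-action system} is
\[
\dot x=\sum_{Y\to\widehat Y}k_{Y\to\widehat Y}\Big(\prod_i x_i^{Y_i}\Big)(\widehat Y-Y).
\]
Its vector field is polynomial. A species whose count is changed by no reaction is \emph{enzymatic}, and its concentration is treated as a parameter.

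\section{Neural networks}\label{sec:NN}

A \emph{hardwired neural network} has layers $0,\dots,m$ of sizes $c_0,\dots,c_m$, weights $W^\ell\in\R^{c_\ell\times c_{\ell-1}}$, biases $\beta^\ell\in\R^{c_\ell}$, and an activation function $\varphi:\R\to\R_{\ge0}$, applied componentwise. Its \emph{activations} on the input $d$ are
\begin{equation}\label{eq:act}
a^0=d,\qquad a^\ell=\varphi(W^\ell a^{\ell-1}+\beta^\ell),\quad 1\le\ell\le m.
\end{equation}
The \emph{smoothed ReLU} function with parameter $h>0$ is $\varphi(z)=\frac12\big(z+\sqrt{z^2+4h}\big)$. It is smooth and positive, and it satisfies
\begin{equation}\label{eq:inverse}
z=\varphi(z)-h/\varphi(z).
\end{equation}

\section{Neural networks and ODEs}\label{sec:ODE}

Given functions $f_i^\ell:\R^{c_{\ell-1}}\times\R\to\R$ and an input $d\in\R^{c_0}_{\ge0}$, consider
\begin{equation}\label{eq:system}
x^0(t)\equiv d,\qquad \dot x_i^\ell=f_i^\ell(x^{\ell-1},x_i^\ell),\qquad 1\le\ell\le m,\quad 1\le i\le c_\ell.
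\end{equation}
The state is $x=(x^1,\dots,x^m)\in\R^n_{\ge0}$, where $n=c_1+\dots+c_m$. All initial conditions are nonnegative. We first recall the hypotheses that \cite{AJD} places on a node.

\begin{definition}\label{def:node}
A node with equation $\dot s=f(y,s)$, where $y\in\R^p$,
\begin{enumerate}
\item is \emph{reliable} if there is a $C^1$ function $\mfX:\R^p_{\ge0}\to\R_{>0}$ such that, for every constant $y\in\R^p_{\ge0}$ and every $s(0)\ge0$, there is a unique solution, which is nonnegative and tends to $\mfX(y)$;
\item has \emph{$q$-polynomial decay} if for each compact set of values of $y$ there are $\gamma,M>0$ such that $f(y,s)\le-\gamma s^q$ for those $y$ and all $s>M$;
\item is \emph{exponentially feed-forward} if to each $\widehat y$ there corresponds an $\widehat s$ such that, for every function $y(t)\xrightarrow{\exp}\widehat y$, every solution of $\dot s=f(y(t),s)$ on $[0,\infty)$ satisfies $s(t)\xrightarrow{\exp}\widehat s$.\hfill$\triangle$
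\end{enumerate}
\end{definition}

If the nodes are reliable, with limit functions $\mfX_i^\ell$, the candidate limit $a=(a^1,\dots,a^m)$ is given by
\begin{equation}\label{eq:a}
a^0=d,\qquad a_i^\ell=\mfX_i^\ell(a^{\ell-1}).
\end{equation}
It is positive and, by the chain rule, a $C^1$ function of $d$.

\begin{definition}\label{def:system}
The system \eqref{eq:system}
\begin{enumerate}
\item is \emph{reliable} if all solutions tend to a positive limit $a$ that is a $C^1$ function of $d$ alone, and \emph{implements} a neural network if all solutions tend to the activations \eqref{eq:act};
\item \emph{converges from infinity in finite time} if for each $d$ there are a compact set $\K$ and a time $T$ such that all solutions lie in $\K$ for $t\ge T$;
\item is \emph{exponentially reliable after a waiting time} if it is reliable and for each $d$ there are $T\ge0$ and $\lambda>0$ such that all solutions satisfy \eqref{eq:printed} for $t\ge T$.\hfill$\triangle$
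\end{enumerate}
\end{definition}

These notions are from \cite[Definitions 4.1 and 4.7]{AJD}, except for the waiting time in the last item. We have also made explicit that $\K$ may depend on $d$, as it must when $a$ is an unbounded function of $d$.

For $\kappa\ge1$ define a norm on $\R^n$ by
\[
\|v\|_\kappa=\max_{\ell,i}\ \kappa^{-\ell}|v_i^\ell|.
\]
The next lemma lets us work with one node at a time.

\begin{lemma}\label{lem:lead}
Let $v(t)$ be a $C^1$ curve in $\R^n$, and put $v^0=0$ and $E(t)=\|v(t)\|_\kappa$. Then $E$ is locally Lipschitz. For almost every $t$, either $E=\dot E=0$, or there is a node $(\ell,i)$, called a \emph{leading node}, at which
\[
|v_i^\ell|\ge E>0,\qquad |v^{\ell-1}|_\infty\le\frac{|v_i^\ell|}{\kappa},\qquad \frac{\dot E}{E}=\frac{\dot v_i^\ell}{v_i^\ell}.
\]
\end{lemma}

\begin{proof}
A norm of a $C^1$ curve is locally Lipschitz, and hence differentiable at almost every $t$. Fix such a $t>0$. If $E(t)=0$, then $E$ has a minimum at $t$ and $\dot E(t)=0$. Otherwise take a node with $\kappa^{-\ell}|v_i^\ell(t)|=E(t)$. The two inequalities follow from the definition of the norm. The function $E-\kappa^{-\ell}|v_i^\ell|$ has a minimum at $t$, so its derivative vanishes there, which gives the equality.
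\end{proof}

We can now prove the corrected form of \cite[Theorem 4.8]{AJD}.

\begin{theorem}\label{thm:main}
Suppose that each $f_i^\ell$ is $C^1$, and that each node is reliable, has $q$-polynomial decay for some $q>1$, and is exponentially feed-forward. Then all solutions of \eqref{eq:system} exist for all $t\ge0$, and for each $d$ there are $T,\lambda>0$ such that \eqref{eq:main} holds, with $a$ given by \eqref{eq:a}. In particular, the system converges from infinity in finite time and is exponentially reliable after a waiting time.

The exponential feed-forward hypothesis may be replaced by
\begin{equation}\label{eq:sign}
\partial_s f_i^\ell\big(y,\mfX_i^\ell(y)\big)<0\qquad\text{for all } y\in\R^{c_{\ell-1}}_{\ge0}.
\end{equation}
\end{theorem}

\begin{proof}
For constant $y\ge0$, every solution of the scalar equation $\dot s=f_i^\ell(y,s)$ moves monotonically to $\mfX_i^\ell(y)$. Hence $f_i^\ell(y,s)$ has the sign of $\mfX_i^\ell(y)-s$ for $s\ge0$. In particular $f_i^\ell(y,0)>0$.

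\medskip
\noindent\textbf{Step 1: an absorbing box.}
Let $q>1$ be the smallest of the decay exponents, and put $M_0=|d|_\infty$. Choose successively $\gamma_\ell>0$ and $M_\ell\ge1+|a^\ell|_\infty$ such that $M_\ell^{1-q}\le(q-1)\gamma_\ell$ and
\[
f_i^\ell(y,s)\le-\gamma_\ell s^q\qquad\text{for all } i,\quad y\in[0,M_{\ell-1}]^{c_{\ell-1}},\quad s\ge M_\ell.
\]
The vector field points strictly inward on every face of $\K=\prod_{\ell=1}^m[0,M_\ell]^{c_\ell}$, so $\K$ is forward invariant. Such boxes can be chosen to contain any initial condition, so all solutions are global and nonnegative. Fix one box $\K$.

Suppose that $|x^{\ell-1}(t)|_\infty\le M_{\ell-1}$ for $t\ge\ell-1$. From that time on, $x_i^\ell$ cannot cross $M_\ell$ upward. While it exceeds $M_\ell$, the quantity $(x_i^\ell)^{1-q}$ lies in $(0,M_\ell^{1-q})$ and increases at rate at least $(q-1)\gamma_\ell\ge M_\ell^{1-q}$. This cannot last a full unit of time, so $|x^\ell(t)|_\infty\le M_\ell$ for $t\ge\ell$. Thus every solution lies in $\K$ for $t\ge m$.

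\medskip
\noindent\textbf{Step 2: one node with constant input.}
Fix a node, put $\alpha=a_i^\ell$, and write
\[
f_i^\ell(a^{\ell-1},s)=-r(s)(s-\alpha),\qquad r(\alpha)=-\partial_sf_i^\ell(a^{\ell-1},\alpha).
\]
The function $r$ is continuous on $[0,\infty)$ and positive for $s\ne\alpha$. The solution of $\dot s=f_i^\ell(a^{\ell-1},s)$ with $s(0)=0$ never equals $\alpha$, and
\[
\frac1t\log\frac{|s(t)-\alpha|}{\alpha}=-\frac1t\int_0^t r(s(\tau))\,d\tau\longrightarrow-r(\alpha).
\]
By the feed-forward hypothesis this solution converges exponentially, so $r(\alpha)>0$. Under \eqref{eq:sign} the same inequality is assumed. By compactness there is a $\lambda>0$ such that $r\ge3\lambda$ on $[0,M_\ell]$ at every node.

\medskip
\noindent\textbf{Step 3: the leading node.}
Let $L$ be a common Lipschitz constant in $y$, with respect to $|\cdot|_\infty$, for the functions $f_i^\ell$ on $[0,M_{\ell-1}]^{c_{\ell-1}}\times[0,M_\ell]$. Apply Lemma \ref{lem:lead} to $v=x-a$ with $\kappa=\max\{1,L/\lambda\}$. When $x\in\K$, a leading node gives
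\[
\frac{\dot E}{E}=-r(x_i^\ell)+\frac{f_i^\ell(x^{\ell-1},x_i^\ell)-f_i^\ell(a^{\ell-1},x_i^\ell)}{v_i^\ell}\le-3\lambda+\frac L\kappa\le-2\lambda.
\]
Hence $e^{2\lambda t}E(t)$ is nonincreasing once the solution is in $\K$. By equivalence of norms, there is a constant $C$ such that
\[
|x(t)-a|\le C\,|x(t_0)-a|\,e^{-2\lambda(t-t_0)}\qquad\text{whenever } x(t_0)\in\K\text{ and } t\ge t_0.
\]
If $|x(0)-a|\le1$, then $x(0)\in\K$ and we take $t_0=0$. Otherwise we take $t_0=m$ and use $|x(m)-a|\le\operatorname{diam}\K$. In both cases $|x(t)-a|\le C'\min\{1,|x(0)-a|\}e^{-2\lambda t}$ for $t\ge m$, with $C'$ independent of $x(0)$. Any $T\ge m$ with $e^{\lambda T}\ge C'$ gives \eqref{eq:main}.
\end{proof}

Step 3 also shows that, for initial conditions in any given bounded set, \eqref{eq:printed} holds from time zero in a suitable norm $\|\cdot\|_\kappa$. For the smoothed ReLU network one norm serves for all initial conditions and all inputs, and Steps 1 and 2 are unnecessary. The following form of \cite[Proposition 4.9]{AJD} uses only Lemma \ref{lem:lead}.

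\begin{prop}\label{prop:relu}
Let $h>0$ and $f_i^\ell(y,s)=h+(W^\ell y+\beta^\ell)_i\,s-s^2$. Let $a$ be the activations \eqref{eq:act} for the smoothed ReLU function, and put
\[
\kappa=\max\Big\{1,\ 2\max_{\ell,i}\sum_j|W_{ij}^\ell|\Big\},\qquad A=|a|_\infty,\qquad \lambda=\min\Big\{\frac12,\ \frac{h}{A(1+A)}\Big\}.
\]
Then every solution of \eqref{eq:system} exists for all $t>0$ and satisfies
\[
\|x(t)-a\|_\kappa\le\|x(0)-a\|_\kappa\,e^{-\lambda t}\qquad\text{and}\qquad \|x(t)-a\|_\kappa\le\frac1{e^{\lambda t}-1}.
\]
Thus the system implements the neural network, converges from infinity in finite time, and is exponentially reliable in the norm $\|\cdot\|_\kappa$ with no waiting time.
\end{prop}

\begin{proof}
Solutions stay nonnegative because $f_i^\ell(y,0)=h>0$. Apply Lemma \ref{lem:lead} to $v=x-a$. At a leading node write $s=x_i^\ell$, $\alpha=a_i^\ell$, and $\delta=(W^\ell v^{\ell-1})_i$. The choice of $\kappa$ gives $|\delta|\le|s-\alpha|/2$. By \eqref{eq:inverse},
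\[
\dot s=h+\Big(\alpha-\frac h\alpha+\delta\Big)s-s^2=-\Big(\frac h\alpha+s\Big)(s-\alpha)+\delta s.
\]
Since $E\le|s-\alpha|\le\alpha+s$, it follows that
\[
\frac{\dot E}{E}=\frac{\dot s}{s-\alpha}\le-\frac h\alpha-\frac s2\le-\lambda(1+\alpha+s)\le-\lambda(1+E).
\]
Therefore both $e^{\lambda t}E$ and $e^{\lambda t}E/(1+E)$ are nonincreasing. The first fact rules out blow-up and gives the first bound. The second gives $E/(1+E)\le e^{-\lambda t}$, which is the second bound. Finally, $a$ is positive, and is smooth in $d$, $h$, the weights, and the biases, by \eqref{eq:act}.
\end{proof}

\section{Reaction network implementation of a hardwired neural network}\label{sec:impl}

\subsection{Construction}

We recall the network of \cite[Section 5.2]{AJD}. Fix an integer $q\ge2$. Each node has a species $X$. Each non-input node has enzymes $B^\pm$ for its bias, each edge has enzymes $W^\pm$ for its weight, and there is one further enzyme $H$. A non-input node contributes the reactions
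\[
H\to H+X,\qquad B^++X\to B^++2X,\qquad B^-+X\to B^-,\qquad qX\to X,
\]
and an edge from $X'$ to $X$ contributes
\[
X'+W^++X\to X'+W^++2X,\qquad X'+W^-+X\to X'+W^-.
\]
For any positive rate constants and enzyme concentrations, the mass-action system has the form \eqref{eq:system}, and each node has
\begin{equation}\label{eq:q}
f(y,s)=h+\rho(y)s-ks^q,\qquad h,k>0,\quad\rho\text{ affine}.
\end{equation}
With unit rate constants we have $k=q-1$, and the weights and biases are the differences $w^+-w^-$ and $b^+-b^-$ of enzyme concentrations. The case $q=2$ is then the system of Proposition \ref{prop:relu}.

\subsection{Other activation functions}

Condition \eqref{eq:sign} treats all exponents at once, including those proposed in \cite[Section 6.1]{AJD}.

\begin{prop}
If every node has the form \eqref{eq:q} with an integer $q\ge2$, then the conclusions of Theorem \ref{thm:main} hold. The limit $a$ is smooth in $d$ and in all the coefficients.
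\end{prop}

\begin{proof}
The function $\theta(s)=ks^{q-1}-h/s$ maps $(0,\infty)$ onto $\R$ and has positive derivative. Its inverse $\varphi$ is therefore smooth, jointly in its argument, $h$, and $k$. We have $f(y,0)>0$, and $f(y,s)=s(\rho(y)-\theta(s))$ for $s>0$. So $f(y,s)$ has the sign of $\varphi(\rho(y))-s$, and the node is reliable with $\mfX=\varphi\circ\rho$. At $s=\mfX(y)$ we have $\partial_sf=-s\theta'(s)<0$, which is \eqref{eq:sign}. Finally, $f(y,s)\le-\frac k2s^q$ for bounded $y$ and large $s$.
\end{proof}

\section{Three examples}\label{sec:ex}

These examples are not used in the proofs. They show why the statements of \cite{AJD} had to be modified.

\begin{example}[The Euclidean norm cannot be used in Proposition \ref{prop:relu}]
The system
\[
\dot x_1=1-x_1^2,\qquad \dot x_2=1+(4x_1-4)x_2-x_2^2
\]
is a smoothed ReLU network with two layers of one node each, $h=1$, and $a=(1,1)$. At $x=(2,2)$ the velocity is $(-3,5)$, so $\frac d{dt}|x-a|^2=4>0$. Hence \eqref{eq:printed} fails for small $t>0$.\hfill$\square$
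\end{example}

\begin{example}[No norm removes the waiting time in Theorem \ref{thm:main}]
The reactions $0\to X_1$, $2X_1\to X_1$, $0\to X_2$, $2X_2\to X_2$, and $4X_1\to4X_1+X_2$, with unit rate constants, give
\[
\dot x_1=1-x_1^2,\qquad \dot x_2=1+x_1^4-x_2^2.
\]
The node $\dot s=1+y^4-s^2$ is reliable and has $2$-polynomial decay. With $\widehat s=\sqrt{1+\widehat y^{\,4}}$, its forced equation reads
\[
\frac d{dt}(s-\widehat s)=-(s+\widehat s)(s-\widehat s)+y(t)^4-\widehat y^{\,4}.
\]
Since $s+\widehat s\ge1$, variation of constants shows that the node is exponentially feed-forward. The first node is the case $y\equiv0$. So all hypotheses of Theorem \ref{thm:main} hold.

Start at $(R,0)$ with $R\ge4$. From $\dot x_1\ge-x_1^2$ we get $x_1\ge R/2$ on $[0,1/R]$. On this interval, as long as $x_2\le R^2/8$, we have $\dot x_2\ge R^4/16-R^4/64\ge R^4/32$. Thus $x_2$ reaches $R^2/8$ by time $4/R^2\le1/R$. An initial error of order $R$ has grown to order $R^2$. Consequently there is no norm and no constant $C$ such that $\|x(t)-a\|\le C\|x(0)-a\|$ for all $t\ge0$ and all $x(0)$.\hfill$\square$
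\end{example}

\begin{example}[Continuity does not suffice in Theorem \ref{thm:main}]\label{ex:cont}
Let $w:\R\to[1,\infty)$ be continuous, equal to $1$ outside the intervals $[j^2,j^2+1]$ for $j=1,2,\dots$, and with integral $j+1$ over the $j$th interval. Then $\int_0^Sw\le2S$ for $S\ge0$. Consider a single node that ignores its input, with
\[
f(y,s)=\frac{(1-s)\max\{1,s-1\}}{w(-\log|s-1|)}\quad\text{for } s\ne1,\qquad f(y,1)=0.
\]
This function is continuous. Solutions are unique because $f\ne0$ for $s\neq1$ and $|f|\le|s-1|$ near $1$. For $s\ge2$ we have $f=-(s-1)^2$, so the node has $2$-polynomial decay and all solutions enter $[0,2]$. For a nonconstant solution starting in $[0,2]$, the variable $\sigma=-\log|s-1|\ge0$ satisfies $\dot\sigma=1/w(\sigma)$. Hence $t\le2\sigma(t)$, that is, $|s(t)-1|\le e^{-t/2}$. The node therefore has all three properties of Definition \ref{def:node}.

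However, the solution starting at $1+e^{-j^2}$ needs time $j+1$ to reduce its error by the factor $e$. For any $T$ and $\lambda>0$, it violates \eqref{eq:printed} at $t=j+1\ge T$ once $j$ is large.\hfill$\square$
\end{example}

\appendix
\section{Appendix}

This appendix concerns vector fields that are not $C^1$, and is not needed for mass-action systems. Assume that every node has the three properties of Definition \ref{def:node}, with $q>1$.

With no regularity at all, every global nonnegative solution lies in $\K$ for $t\ge m$, since the second paragraph of Step 1 uses only polynomial decay. Applying the feed-forward hypothesis with $y=x^{\ell-1}$ for $\ell=1,\dots,m$ gives $x(t)\xrightarrow{\exp}a$, where constant forcing identifies each limit $\widehat s$ as $a_i^\ell$. This is the argument of \cite{AJD}, and its constants depend on the solution.

For continuous vector fields the constants can be made uniform, so that only the factor excluded by Example \ref{ex:cont} is lost from \eqref{eq:main}. Here we use that the feed-forward hypothesis, as stated in \cite{AJD} and above, allows discontinuous forcing functions. We also use the standard comparison theorem \cite[Chapter III, Theorem 4.1]{H}: if $F$ is continuous, $u$ is the maximal (that is, greatest) solution of $\dot u=F(t,u)$ with a given initial value, and $\dot s\le F(t,s)$ with $s(0)\le u(0)$, then $s\le u$ as long as both exist. The symmetric statement holds for minimal solutions.

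\begin{prop}
Suppose that each $f_i^\ell$ is continuous, and that each node is reliable, has $q$-polynomial decay for some $q>1$, and is exponentially feed-forward. Then for each $d$ there are $T,\lambda>0$ such that every solution of \eqref{eq:system} satisfies $|x(t)-a|\le e^{-\lambda t}$ for $t\ge T$.
\end{prop}

\begin{proof}
The sign condition and Step 1 in the proof of Theorem \ref{thm:main} need only continuity, so all solutions are global and lie in $\K$ for $t\ge m$. It suffices to find, for each $\ell$, constants $C,\mu>0$ such that $|x^\ell(t)-a^\ell|_\infty\le Ce^{-\mu t}$ for all $t\ge0$ and all solutions starting in $\K$. A smaller rate and a large $T$ then absorb the constants.

The bound is trivial for layer $0$. Assume it for layer $\ell-1$, fix $i$, and let $F^+(t,s)$ and $F^-(t,s)$ be the maximum and minimum of $f_i^\ell(y,s)$ over the box
\[
Y(t)=\{y\in[0,M_{\ell-1}]^{c_{\ell-1}}:\ |y-a^{\ell-1}|_\infty\le Ce^{-\mu t}\}.
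\]
Both functions are continuous, positive at $s=0$, and negative at $s=M_\ell$. Let $u^+$ be the maximal solution of $\dot u=F^+(t,u)$ with $u(0)=M_\ell$, and let $u^-$ be the minimal solution of $\dot u=F^-(t,u)$ with $u(0)=0$. They remain in $[0,M_\ell]$ for all time. By comparison, $u^-\le x_i^\ell\le u^+$ for every solution starting in $\K$.

For each $t$ choose $y^\pm(t)\in Y(t)$ attaining $F^\pm(t,u^\pm(t))$. Then $\dot u^\pm=f_i^\ell(y^\pm(t),u^\pm)$ and $y^\pm(t)\xrightarrow{\exp}a^{\ell-1}$. The feed-forward hypothesis gives $u^\pm(t)\xrightarrow{\exp}a_i^\ell$. As $u^\pm$ do not depend on the solution $x$, this proves the bound for layer $\ell$.
\end{proof}

\end{document}
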